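# Exact Multiway Normalized Cuts below the Geometric Mean: Algorithms, Lower Bounds and Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of the clustering criterion for which Mukherjee, Singh, Peng and Hinrichs learn kernels: the sum, over $k$ clusters, of internal similarity divided by cut. This criterion replaces the arithmetic mean of conductances in Normalized Cuts (NCuts) by their harmonic mean. We show that it can be optimized exactly on $n$ points with $n^{O(k2^k)}$ minimum cut computations. The factor $2^k$ is necessary, since the Exponential Time Hypothesis excludes an exponent $o(2^k)$. More generally, for every fixed $k\ge2$ and rational $p$, minimizing the $p$-th power mean of the conductances is polynomial if $p<0$ and NP-hard if $p\ge0$. As an application, for fixed numbers of clusters and basis kernels, the kernel combination with the least clustering error on a training set can be found in polynomial time.

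## 1. Introduction

Normalized Cuts [1] judges a cluster by its conductance, the fraction of its total affinity that leaves it. It judges a partition by the sum of these fractions. Minimizing this sum is NP-hard even for two clusters, so in practice one solves a relaxation.

Mukherjee, Singh, Peng and Hinrichs [2] study how to combine basis kernels so that given training partitions become good cuts. Their criterion turns each cluster's ratio upside down before summing. They optimize it over the kernel weights, with the partitions held fixed. We ask the opposite question: *given the kernel, can the best partition under their criterion be computed?*

For two clusters the denominators coincide, and the problem is a global minimum cut. For three or more it is a sum of ratios with different denominators, and one would expect it to be as hard as NCuts. We find that it is polynomial for each fixed $k$, with an exponent that must grow exponentially in $k$. Our **contributions** are:

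- **i.** We give an exact algorithm for the criterion of [2], and for every negative power mean of the conductances (Theorem 1). The range is best possible unless P = NP, since the geometric mean and all larger means are NP-hard (Theorem 3).
- **ii.** For the criterion of [2], the best exponent of $n$ lies between $\Omega(2^k)$ and $O(k2^k)$, assuming the Exponential Time Hypothesis (ETH). The problem is NP-hard already with $\log_2 n+O(1)$ clusters (Theorem 4).
- **iii.** We learn kernel weights by exactly minimizing the error of the partitions they induce (Theorem 2).

### 1.1. Related Work

Hochbaum [3] minimizes the ratio of cut to internal similarity for a *single* set in polynomial time. For partitions, the arithmetic mean is NP-hard by a proof of Papadimitriou given in [1]. Daneshgar and Javadi [4] prove hardness of the arithmetic mean and of the maximum for every fixed $k$, and give algorithms for trees. We know of no earlier exact polynomial algorithm on general graphs for a power mean of finite order with $k\ge3$.

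Unnormalized objectives are better understood. Goldschmidt and Hochbaum [5] solve minimum $k$-cut by guessing a few terminals, extracting one part by a minimum cut, and recursing. We use the same scheme. Our Lemma 2 is essentially the terminal lemma of Beideman, Chandrasekaran and Wang [6], which rests on the uncrossing of [7; 8]. We include a short proof. Min-max $k$-cut is solvable in time $n^{O(k^2)}$ because its optimum is an approximate minimum $k$-cut (see [9]). That property fails here, and Lemma 1 takes its place.

Heavy terminal vertices are a standard device in reductions (see [4]), and Theorem 4 exploits the difficulty of three-terminal cuts found by Dahlhaus et al. [10]. The kernel learning methods of [2; 11] optimize surrogates for the clustering error. Dividing a parameter space into cells with constant output, as we do, is familiar from algorithm configuration [12]. What we add is a polynomial bound on the number of cells for this criterion.

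## 2. Problem Statement

Let $\kappa$ be a symmetric, nonnegative, rational matrix on a set $V$ of $n\ge k\ge2$ points. We assume that its graph is connected, so that no denominator below vanishes. For $X\subseteq V$ put

$$\mathcal D(X)=\sum_{u,v\in X}\kappa_{uv},\qquad \delta(X)=\sum_{u\in X,\,v\notin X}\kappa_{uv},\qquad w(X)=\mathcal D(X)+\delta(X).$$

We call $\delta(X)$ the boundary of $X$, $w(X)$ its weight, and $\phi(X)=\delta(X)/w(X)$ its conductance. The criterion of [2, Eq. (2)], to be maximized over partitions into $k$ nonempty clusters, is

$$\sum_{t=1}^k\frac{\mathcal D(V_t)}{\delta(V_t)}=\sum_{t=1}^k\frac1{\phi(V_t)}-k. \tag{1}$$

**Objective.** We minimize the power mean $M_p=\big(\frac1k\sum_t\phi(V_t)^p\big)^{1/p}$, where $M_0$ is the geometric mean and $M_\infty$ the maximum. NCuts is the case $p=1$, and (1) is the case $p=-1$. For $p=-q<0$ the task is to maximize

$$F_q=\sum_{t=1}^k\left(\frac{w(V_t)}{\delta(V_t)}\right)^q. \tag{2}$$

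We allow arbitrary positive vertex weights $w(v)$, which gives an equivalent problem. Indeed, scaling $w$ preserves the optimal partitions. Once $w(v)\ge2\delta(\{v\})$ for all $v$, we can set $\kappa_{vv}=w(v)-\delta(\{v\})$. This matrix is diagonally dominant, so our lower bounds hold for positive semidefinite kernels.

### 2.1. Structure of optimal partitions

An optimal partition may cut far more than a minimum $k$-cut. Take the path $a,b,c,d$ with edge weights $1,1,\Lambda$, where $\Lambda\ge1$, and vertex weights $1,10,1,1$. For $k=3$ the maximizer of $F_1$ is $\{a,b\},\{c\},\{d\}$. It cuts weight $\Lambda+1$, while the minimum 3-cut has weight 2.

We therefore treat each cluster at its own scale. Define

$$m_j=\begin{cases}4k^2+32k2^j,&q\ge1,\\ \lceil16kC_q^k\rceil,&0<q<1,\end{cases}\qquad C_q=3\exp\frac1{q(1-2^{-q})}.$$

**Lemma 1.** *Let $V_1,\dots,V_k$ maximize $F_q$, numbered so that $\delta_t=\delta(V_t)$ is nondecreasing. Let $j<k$ and $U_j=V_j\cup\dots\cup V_k$. If $U_j$ contains $m$ disjoint nonempty sets with total boundary at most $8\delta_j$, then $m<m_j$.*

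**Proof.** Suppose $m\ge m_j$, and put $\varepsilon=2k/m\le1/2$. Give each of the sets $Y$ the score $\delta(Y)/(8\delta_j)+w(Y)/w(U_j)$. The scores sum to at most 2. Hence the $k$ sets of lowest score have total boundary at most $8\varepsilon\delta_j$ and total weight at most $\varepsilon w(U_j)$. Put

$$A_i=8\varepsilon\delta_j+\sum_{t<i}\delta_t .$$

Fix $i\le j$. Form a new partition from $V_1,\dots,V_{i-1}$, any $k-i$ of the selected sets, and the remainder $R$ of $U_i$. Then $w(R)\ge(1-\varepsilon)w(U_i)>0$. Also $\delta(R)\le A_i$, because every edge leaving $R$ enters another cluster. Optimality gives

$$\left(\frac{(1-\varepsilon)w(U_i)}{A_i}\right)^q\le\sum_{t\ge i}\left(\frac{w(V_t)}{\delta_t}\right)^q. \tag{3}$$

*Case $q\ge1$.* The right side is at most $(w(U_i)/\delta_i)^q$. Thus $\delta_i\le(1+2\varepsilon)A_i$, and $A_{i+1}\le2(1+\varepsilon)A_i$ for all $i\le j$. Since $\varepsilon\le1/(2k)$, we have $(1+\varepsilon)^j<2$. This yields the contradiction

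$$\delta_j<A_{j+1}\le2^{j+1}A_1=\frac{32k2^j}{m}\,\delta_j<\delta_j .$$

*Case $q<1$.* Put $x_i=\delta_i/(2A_i)$. By (3), $x_i^q\le\sum_{t\ge i}(\delta_i/\delta_t)^q$. Let $J=\{i\le j:x_i>1\}$. For $i<i'$ in $J$ we have $\delta_{i'}>2A_{i'}>2\delta_i$. Summing a geometric series for each $t$ gives

$$\sum_{i\in J}x_i^q\le\sum_t\ \sum_{i\in J,\,i\le t}\left(\frac{\delta_i}{\delta_t}\right)^q\le\frac k{1-2^{-q}}.$$

Now $A_{i+1}/A_i=1+2x_i\le3\max(1,x_i)$ and $\ln x\le x^q/q$. Therefore $\delta_j<A_{j+1}\le C_q^kA_1\le\delta_j$, again a contradiction. ∎

## 3. Terminal Cuts and an Exact Algorithm

The next lemma turns the scarcity of sets with small boundary into a short description of a cluster.

**Lemma 2** (cf. [6])**.** *Let $O\subseteq X\subseteq V$. Let $S\subseteq X\setminus O$ be inclusion-minimal such that*

$$\delta(X')>\delta(X)\quad\text{whenever }O\cup S\subseteq X'\subsetneq X. \tag{4}$$

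*If $m=|S|\ge2$, then $X\setminus O$ contains $m$ disjoint nonempty sets with total boundary at most $2\delta(X)$.*

Such an $S$ exists, since $X\setminus O$ satisfies (4) vacuously.

**Proof.** By minimality, each $s\in S$ has a set $B_s$ with $O\cup(S\setminus\{s\})\subseteq B_s\subsetneq X$ and $\delta(B_s)\le\delta(X)$. By (4), $s\notin B_s$. Put $I(v)=\{s:v\notin B_s\}$. Then $I(s)=\{s\}$, while $I=\emptyset$ on $O$ and $I=S$ outside $X$. So the sets $Y_s=\{v:I(v)=\{s\}\}$ are disjoint nonempty subsets of $X\setminus O$.

For $2\le r\le m-1$, the set $L_r=\{v:|I(v)|\le r\}$ lies between $O\cup S$ and $X$. Hence $\delta(L_r)\ge\delta(X)$, and

$$\sum_{s\in S}\delta(B_s)-\sum_{r=2}^{m-1}\delta(L_r)\le2\delta(X). \tag{5}$$

An edge $uv$ with $|I(u)|\le|I(v)|$ appears on the left with coefficient

$$|I(u)\triangle I(v)|-\max(|I(v)|,2)+\max(|I(u)|,2).$$

If $|I(v)|\le1$, this equals the number of sets $Y_s$ that the edge leaves. If $|I(v)|\ge2$, it is at least $\max(|I(u)|,2)-|I(u)|$, which is nonnegative and equals 1 when $u$ lies in some $Y_s$. Thus the left side of (5) is at least $\sum_s\delta(Y_s)$. ∎

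With kernel learning in mind, we let the algorithm use a graph cut function $\delta'$ that only approximates $\delta$. To solve a single instance, take $\delta'=\delta$.

**Algorithm**

**Step 1.** Start with the empty sequence of clusters.

**Step 2.** For $j=1,\dots,k-1$, extend each current sequence in all of the following ways. Let $U$ be the set of points it leaves uncovered. Choose disjoint $S,T\subseteq U$ with $|S|,|T|<m_j$. By one minimum cut computation, find a set $X$ minimizing $\delta'$ subject to $S\subseteq X\subseteq U\setminus T$. Append $X$ if $\emptyset\ne X\ne U$, and discard this choice otherwise.

**Step 3.** Complete each sequence with its uncovered points. Call the resulting list of partitions $\mathcal L(\delta')$, and return its best member.

**Theorem 1.** *Fix $q>0$. The list $\mathcal L(\delta')$ contains every maximizer of $F_q$, for all positive vertex weights and all graph cut functions $\delta$ with $\delta\le\delta'\le4\delta$. Its size and the number of minimum cut computations are $n^{O(k2^k)}$ if $q\ge1$, and $n^{2^{O(k)}}$ if $q<1$. In particular, $M_p$ can be minimized in polynomial time for every fixed $k$ and rational $p<0$.*

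**Proof.** Number a maximizer as in Lemma 1, and suppose that $V_1,\dots,V_{j-1}$ has been generated, where $j<k$. Apply Lemma 2 to $\delta'$ twice. The pair $(O,X)=(\emptyset,V_j)$ gives $S\subseteq V_j$. The pair $(V\setminus U_j,\,V\setminus V_j)$ gives $T\subseteq U_j\setminus V_j$.

If $S$ or $T$ has size $m\ge2$, we obtain $m$ disjoint nonempty subsets of $U_j$. Their total $\delta$-boundary is at most $2\delta'(V_j)\le8\delta_j$. By Lemma 1, $|S|,|T|<m_j$.

Let $S\subseteq X\subseteq U_j\setminus T$. By (4) and the symmetry of $\delta'$, both $\delta'(X\cap V_j)$ and $\delta'(X\cup V_j)$ are at least $\delta'(V_j)$. If $X\ne V_j$, one of them is larger, and submodularity gives

$$\delta'(X)\ge\delta'(X\cap V_j)+\delta'(X\cup V_j)-\delta'(V_j)>\delta'(V_j).$$

So Step 2 generates $V_j$ from this pair $S,T$. By induction, the maximizer is listed.

Round $j$ extends each sequence in at most $n^{2m_j}$ ways, which gives the stated bounds. For integer $q$ the values of $F_q$ are rational. For fixed rational $q$ and fixed $k$ they are algebraic numbers of bounded degree, and can be compared in polynomial time. ∎

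### 3.1. Relationship to kernel learning

As in [2], each of $N$ training examples comes with $d$ basis kernels. They are combined as $\kappa^\alpha=\sum_l\alpha_l\kappa^{(l)}$, with a common vector $\alpha$ in the simplex. We assume that every basis kernel has at most $n$ points, integer entries in $[0,B]$, and a connected graph.

Let $\mathrm{loss}_g(P)$ be any polynomial-time computable rational loss for a partition $P$ of example $g$. The *training error* of $\alpha$ is

$$\sum_{g=1}^N\max\{\mathrm{loss}_g(P): P\text{ maximizes (1) for example }g\text{ under }\kappa^\alpha\}.$$

**Theorem 2.** *For each example, at most $(1+\log_2(dn^2B))^d\,n^{O(k2^k)}$ partitions maximize (1) for some $\alpha$. For fixed $k$ and $d$, an algebraic vector $\alpha$ of minimum training error can be computed in polynomial time.*

**Proof.** Let $R=dn^2B$, and write $\delta_\alpha$ for the cut function of $\kappa^\alpha$. Round each $\max(\alpha_l,1/R)$ up to a number $\beta_l\in\{1,\frac12,\frac14,\dots\}$. Then $\alpha_l\le\beta_l\le2\alpha_l+2/R$. Every nonempty proper subset $X$ has $\delta_\alpha(X)\ge1$, so

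$$\delta_\alpha(X)\le\delta_\beta(X)\le2\delta_\alpha(X)+2\le4\delta_\alpha(X).$$

There are at most $(1+\log_2R)^d$ vectors $\beta$. By Theorem 1, the union of their lists contains every maximizer for every $\alpha$. This proves the first claim.

After clearing positive denominators, comparing two listed partitions of an example amounts to finding the sign of a polynomial in $\alpha$ of degree at most $2k$. Collect these polynomials for all examples, together with those defining the simplex. Their signs determine the training error.

For a fixed number of variables and fixed degree, one can compute in polynomial time all realizable sign patterns of a family of integer polynomials, with an algebraic point realizing each [13]. We return the best such point in the simplex. ∎

With the zero-one loss, this decides whether some kernel combination makes every training partition the unique optimum.

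## 4. Hardness Results

We now show that both the restriction $p<0$ and the exponential exponent are necessary.

### 4.1. The geometric mean and above

**Theorem 3.** *For every fixed $k\ge2$ and $p\in[0,\infty]$, minimizing $M_p$ is NP-hard.*

**Proof.** It is NP-complete to decide whether a graph $H$ with an even number $h$ of vertices has a bisection cutting at most $b$ edges [14]. We may assume $h\ge\max(k,4)$ and $b\le h^2$. Put

$$W=(2h)^{2k},\quad \varepsilon=(hW)^{-2},\quad g=h+k-2,\quad \gamma=g+\varepsilon b,\quad \phi^*=\gamma/W.$$

Then $4\le\gamma\le2h$ and $(g/\gamma)^2\ge1-\frac12W^{-2}$.

Give the edges of $H$ weight $\varepsilon$ and its vertices weight 1. Add terminals $z_1,z_2$ of weight $W-h/2$, and terminals $z_3,\dots,z_k$ of weight $2W/\gamma$. Join both $z_1$ and $z_2$ to each of the other $g$ vertices by unit edges.

Suppose the bisection exists. Put its halves with $z_1$ and $z_2$, and leave the other terminals alone. All conductances are at most $\phi^*$, so $M_p\le\phi^*$.

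Conversely, suppose a partition has $M_p\le\phi^*$. Since $M_0\le M_p$, the product $\Pi=\prod_t(\phi(V_t)/\phi^*)$ is at most 1.

Every boundary is at least 1, and the total vertex weight is at most $kW$. A cluster without a terminal would therefore give

$$\Pi\ge\frac{W}{hk^{k-1}(2h)^k}>1.$$

So we may assume $z_t\in V_t$ for all $t$. The first two boundaries are then at least $g$, and the others are at least 2.

If some $V_t$ with $t\ge3$ contains a vertex of $H$, its boundary is at least 4. The cluster weights are at most $1+h^2/W$ times $W,W,2W/\gamma,\dots,2W/\gamma$, respectively. Since $kh^2/W\le1/64$, this would give

$$\Pi\ge2(g/\gamma)^2(1+h^2/W)^{-k}>1.$$

Hence $V_1$ and $V_2$ split $H$, say with $h/2+y$ vertices in $V_1$ and $x$ edges cut. Then

$$\Pi=\left(\frac{g+\varepsilon x}{\gamma}\right)^2\frac1{1-y^2/W^2},$$

and $\Pi\le1$ forces $y=0$ and $x\le b$. ∎

The same instances show that minimizing $\sum_t\delta(V_t)/\mathcal D(V_t)$ is NP-hard, by Jensen's inequality for the increasing convex function $\phi/(1-\phi)$. So the tractability of (1) depends on inverting the ratios before summing them.

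### 4.2. The exponent must grow like $2^k$

**Theorem 4.** *Fix $q>0$. Maximizing $F_q$ is NP-hard on instances with $k\le\log_2n+O(1)$ and numbers of $O(k\log n)$ bits. Under ETH, it has no algorithm running in time $f(k)L^{o(2^k)}$, where $L$ is the input length and $f$ is any computable function.*

**Proof.** We reduce from deciding whether a graph $H$ on $\{1,\dots,h\}$ has a clique of size $\ell$, where $2\le\ell\le h$. This problem is NP-hard, and under ETH it has no $f(\ell)h^{o(\ell)}$ algorithm [15]. It suffices to give a polynomial reduction with $k=\log_2\ell+O(1)$. Constants may depend on $q$.

*Construction.* Fix an integer $C\ge1$ with $(1+5/C)^q\le3/2$. Let $k$ be least such that $A=2^{k-3}-1\ge C\ell$, and put $D=A+4\ell$. Then $A=O(\ell)$ and

$$2A^{-q}\le3(D+1)^{-q}. \tag{6}$$

The graph has four components of its design.

- There are three *hubs* $z_1,z_2,z_3$ of weight $M$, with indices taken modulo 3.
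- For $i=1,\dots,k-3$ there is an *anchor* $t_i$ of weight $M^{k-1-i}$. It is joined to each hub by an edge of weight $2^{i-1}$.
- For each $a$ there are $\ell$ internally disjoint paths *of type $a$* from $z_a$ to $z_{a+1}$. Each has $h$ edges of weight 2, and its inner vertices have weight 1.
- There are $\Gamma=h^{O(1)}$ *light* edges of weight $\varepsilon$, counted with multiplicity. They avoid the anchors and are specified in part (c).

Thus $n=k+3\ell(h-1)$. We take $\varepsilon=c/(1+\Gamma)^2$ for a small rational constant $c>0$, and then take $M$ to be a sufficiently large fixed power of $n$.

*(a) In an optimal partition every anchor is a singleton.* Suppose that $t_1,\dots,t_{i-1}$ are singletons and that the cluster $X$ containing $t_i$ is not. Let $X$ contain $r$ hubs, and put $\Delta=\delta(\{t_i\})=3\cdot2^{i-1}$. The edges at $t_1,\dots,t_i$ contribute to $\delta(X)$ exactly

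$$r(2^{i-1}-1)+(3-r)2^{i-1}=\Delta-r.$$

The other edges contribute at least 4. If $r\in\{1,2\}$, this is because $2\ell$ paths are cut. If $r\in\{0,3\}$, then $X$ separates some later anchor or inner vertex from all three hubs. For $r=0$ this holds since $X\ne\{t_i\}$, and for $r=3$ since there are more than $i$ clusters. Such an anchor costs at least 6, and such an inner vertex costs two path edges.

Hence $\delta(X)\ge\Delta+1$. Every boundary is at least 1, and every vertex other than $t_1,\dots,t_i$ has weight at most $w(t_i)/M$. So the clusters other than $\{t_1\},\dots,\{t_{i-1}\}$ contribute at most

$$w(t_i)^q\left[\left(\frac{1+n/M}{\Delta+1}\right)^q+k\left(\frac nM\right)^q\right]<\left(\frac{w(t_i)}{\Delta}\right)^q.$$

The inequality holds by the choice of $M$, since $\Delta=O(n)$. Any partition with $t_1,\dots,t_i$ as singletons is therefore better, and (a) follows by induction.

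*(b) The other three clusters solve a three-terminal cut problem.* Let $M^q\Phi$ be their contribution to $F_q$. Call the partition *regular* if the hubs lie in different clusters and exactly one edge of each path is cut. The following estimates hold up to an additive error $O((n/M)^{\min(q,1)})$.

A cluster with $r\ge1$ hubs has boundary at least $rA$ and weight at most $rM+n$. A cluster with none has weight at most $n$. If two hubs share a cluster, then $\Phi\le2A^{-q}\le3(D+1)^{-q}$ by (6).

If the hubs are separated, all three boundaries are at least $D$. If in addition the partition is not regular, one boundary is at least $D+1$. So every irregular partition has

$$\Phi\le2D^{-q}+(D+1)^{-q}=3D^{-q}-\Omega(D^{-q-1}).$$

A regular partition cutting $x$ light edges has boundaries $D+\varepsilon x_a$, where $x_1+x_2+x_3=2x$. Taylor expansion gives

$$\Phi=3D^{-q}-2q\varepsilon D^{-q-1}\big(x+O(\varepsilon\Gamma^2)\big).$$

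We have $\varepsilon\Gamma^2\le c$, and $M$ makes the additive error negligible compared with $\varepsilon D^{-q-1}$. Hence every optimal partition is regular and minimizes $x$ among the regular partitions.

*(c) The light edges encode the clique.* Number the vertices of each path $0,\dots,h$, starting from $z_a$. Let $u^a_{i,r}=1$ if vertex $r$ of the $i$-th path of type $a$ lies with $z_a$, and let it be 0 otherwise. Regular partitions correspond to independent choices of sequences

$$1=u^a_{i,0}\ge u^a_{i,1}\ge\dots\ge u^a_{i,h}=0.$$

Consider an inner vertex of type $a$ with variable $u$. A light edge from it contributes to $x$ as follows.

| Other endpoint | Contribution |
|---|---|
| the hub $z_{a+1}$ | $u$ |
| the hub $z_a$ | $1-u$ |
| an inner vertex of type $a$ with variable $v$ | $u+v-2uv$ |
| an inner vertex of type $a+1$ with variable $v$ | $1-v+uv$ |

Let $\Psi$ be an integer multilinear polynomial of degree two in the inner variables. Suppose its negative quadratic terms join equal types and its positive ones join different types. Any two different types are consecutive modulo 3, so we can choose light edges with $x=2\Psi+\text{const}$. The last two rows supply the quadratic terms, and the first two correct the linear terms.

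Start with

$$\Psi_0=\sum_{i<j}\ \sum_{(r,s):\,rs\notin E(H)}(u^1_{i,r-1}-u^1_{i,r})(u^1_{j,s-1}-u^1_{j,s}),$$

where $r,s\in\{1,\dots,h\}$ and $r=s$ is included. On regular partitions $\Psi_0$ is a nonnegative integer. It vanishes exactly when the positions at which the type 1 paths are cut form an $\ell$-clique.

Expand $\Psi_0$ in the inner variables. In each quadratic term with a positive coefficient, replace the second factor $u^1_{j,s}$ by $u^3_{j,s}$. Call the result $\Psi_1$. Let $K$ be one more than the sum of the absolute values of its coefficients, and put

$$\Psi=\Psi_1+K\sum_{i=1}^\ell\sum_{r=1}^{h-1}\Big[(u^1_{i,r}+u^2_{i,h-r}-1)^2+(u^2_{i,h-r}+u^3_{i,r}-1)^2\Big].$$

For binary variables $(u+v-1)^2=2uv-u-v+1$. So $\Psi$ has the required signs, and its coefficients are polynomially bounded.

If some square is nonzero, then $\Psi\ge1$. Otherwise $u^3=u^1$ and $\Psi=\Psi_0$. Every choice of $u^1$ extends to a regular partition with all squares zero, by taking $u^2_{i,h-r}=1-u^1_{i,r}$ and $u^3=u^1$. By (b), an optimal partition therefore has $\Psi=0$ if and only if $H$ has an $\ell$-clique. ∎

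The construction also bounds the size of the list in Theorem 1 from below, with no complexity assumption. Take $q=1$ and omit the light edges. All $h^{3\ell}$ regular partitions then have the same value, and by (a) and (b) all are optimal. Fixing $\ell$ and letting $h$ grow shows that (1) can have $n^{\Omega(2^k)}$ maximizers.

## Conclusions

For a fixed number of clusters, the geometric mean separates the tractable power means of conductance from the NP-hard ones. The criterion of [2] is on the tractable side, which also allows exact learning with a fixed number of basis kernels. Its exponent grows like $2^k$ because each additional cluster can double the boundary that the remaining clusters must carry. Lemma 1 bounds this doubling, and Theorem 4 shows that it occurs.

These are complexity results, and the enumeration is not practical at the scale of images. A factor $k$ between our upper and lower bounds on the exponent remains open.

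## References

1. Shi J, Malik J. Normalized cuts and image segmentation. IEEE Trans. Pattern Analysis and Machine Intell. 2000; 22(8):888–905.
2. Mukherjee L, Singh V, Peng J, Hinrichs C. Learning kernels for variants of normalized cuts: convex relaxations and applications. Computer Vision and Pattern Recog. 2010:3145–3152.
3. Hochbaum DS. Polynomial time algorithms for ratio regions and a variant of normalized cut. IEEE Trans. Pattern Analysis and Machine Intell. 2010; 32:889–898.
4. Daneshgar A, Javadi R. On complexity of isoperimetric problems on trees. arXiv:1009.0706.
5. Goldschmidt O, Hochbaum DS. A polynomial algorithm for the k-cut problem for fixed k. Math. Oper. Res. 1994; 19(1):24–37.
6. Beideman C, Chandrasekaran K, Wang W. Approximate minimum cuts and their enumeration. arXiv:2211.16747.
7. Kamidoi Y, Yoshida N, Nagamochi H. A deterministic algorithm for finding all minimum k-way cuts. SIAM J. Comput. 2007; 36(5):1329–1341.
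8. Chandrasekaran K, Chekuri C. Hypergraph k-cut for fixed k in deterministic polynomial time. Foundations of Computer Science. 2020:810–821.
9. Chandrasekaran K, Wang W. Fixed parameter approximation scheme for min-max k-cut. arXiv:2011.03454.
10. Dahlhaus E, Johnson DS, Papadimitriou CH, Seymour PD, Yannakakis M. The complexity of multiterminal cuts. SIAM J. Comput. 1994; 23(4):864–894.
11. Bach FR, Jordan MI. Learning spectral clustering, with application to speech separation. J. Machine Learning Research. 2006; 7:1963–2001.
12. Balcan MF, Nagarajan V, Vitercik E, White C. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. Conf. on Learning Theory. 2017.
13. Basu S, Pollack R, Roy MF. On the combinatorial and algebraic complexity of quantifier elimination. J. ACM. 1996; 43(6):1002–1045.
14. Garey MR, Johnson DS, Stockmeyer L. Some simplified NP-complete graph problems. Theoret. Comput. Sci. 1976; 1(3):237–267.
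15. Chen J, Huang X, Kanj IA, Xia G. Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 2006; 72(8):1346–1367.
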